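# The Price of a Transition: Connection Radii Beyond the Cone Condition in Task and Motion Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-modal roadmaps are known to be asymptotically optimal (AO) with the connection radius of ordinary motion planning when transitions can be approached through cones of free space. This work asks how far the cone can be weakened before the radius must grow. The setting is a pair of $d$-dimensional Euclidean orbits, with $n$ uniform samples and straight edges of length at most $r_n$. For an isolated transition, suppose that a positive measure of near-optimal straight approaches keep clearance $\Omega(\delta(s))$ at distance $s$. Under mild regularity of $\delta$, a vanishing radius of at least the standard order is AO in probability on all such problems if and only if
$$\liminf_{n\to\infty}\ n\,r_n\,\delta\big(r_n\log(nr_n^d)\big)^{d-1}>0 .$$
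Sampling transitions from a flat hypersurface does not remove the need for a larger radius. A Kakeya-type construction, with infinitely many walls, gives such a problem on which every fixed radius is AO, yet every polylogarithmic inflation of the standard radius eventually finds no solution. For flat transition sets, $nr_n^{d+1}\to\infty$ suffices whenever the near-optimal straight approaches have positive measure.

## 1 Motivation

A solution to an integrated task and motion planning (TAMP) problem alternates between continuous motions and changes of mode, such as grasping an object. These changes happen in contact, where the clearance assumed by AO motion planners [3,4] is zero. A roadmap must still reach them, using edges that get shorter as samples are added.

Multi-modal roadmaps were first analyzed for completeness [6]. Vega-Brown and Roy [2] obtained asymptotic optimality with twice the radius of PRM\*. The closest work is that of Shome, Nakhimovich and Bekris [1], who removed the factor of two and allowed non-smooth transitions that satisfy a cone condition. Later AO results for TAMP inherit the guarantees of a single-mode planner [7] or adopt the robustness conditions of [1], as in [8]. The critical radius of Solovey and Kleinbort [5] concerns paths of positive clearance.

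When edge lengths do not shrink, completeness can be analyzed through visibility and measure alone [9,10]. This suggests that the cone might be an artifact of the proof. Indeed, the region seen from a transition is star-shaped, so if it has positive volume it fills a constant fraction of every small ball, just as a cone does. The current work shows that visibility is not enough, for problems with two Euclidean orbits and roadmaps whose edges all obey the current radius.

- For an isolated transition, Theorem 1 gives a necessary and sufficient relation between the radius and a regular clearance profile. In the worst case, the standard radius tolerates clearance
$$\frac{s}{(\log\frac1s)^{1/(d-1)}\,\log\log\frac1s}$$
at distance $s$, and nothing of smaller order. With visibility alone, no vanishing radius suffices.
- For transitions sampled from a flat hypersurface, Theorem 2 gives a single problem with good visibility that defeats every polylogarithmic inflation of the radius.
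- For flat transition sets, Theorem 3 shows that visibility alone suffices once $nr_n^{d+1}\to\infty$. The gap between Theorems 2 and 3 remains open.

The construction for Theorem 2 uses the Venetian blinds of geometric measure theory [11,12]. The idea of a connected zigzag whose edges each have a short interval of exceptional directions is taken from Chang and Csörnyei [13]. The version needed here, with horizontal openings and an explicit bound on the number of edges, is proved in full.

## 2 Roadmaps Across a Mode Transition

Fix $d\ge2$ and let $m=d-1$. The positive constants $c,C$ do not depend on $n$ and may change between lines. An event holds *whp* if its probability tends to 1. The open ball of radius $b$ about $p$ is $B(p,b)$.

**Orbits:** A problem has two orbits $O_0,O_1$. Each is a bounded, connected, open subset of its own copy of $\mathbb R^d$. The start is $q_0\in O_0$ and the goal is $q_1\in O_1$.

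**Transitions:** A set $T$ is identified isometrically with a subset of each boundary $\partial O_i$. It is either *isolated* (one point) or *flat* (a cube of dimension $d-1$). Its uniform probability measure is $\nu$.

**Paths:** Valid paths stay in the closures of the orbits and change orbit only in $T$. The infimum of their lengths from $q_0$ to $q_1$ is $c^*$. For $p\in O_i$, let $\rho_i(p)$ be the infimum of the lengths of polygonal paths from $p$ to $q_i$ inside $O_i$. The function $\rho_i$ is continuous.

### 2.1 Asymptotic Optimality

**Definition 1 (Roadmap).** The vertices of $\mathcal G_n$ are $q_0$, $q_1$, and $n$ independent uniform samples from each of $O_0$, $O_1$ and $T$. Two vertices in $\overline{O_i}$ are adjacent if their segment lies in $\overline{O_i}$ and has length at most $r_n$. The radius is *AO* on a problem if, for each $\epsilon>0$, whp $\mathcal G_n$ has a path from $q_0$ to $q_1$ of length at most $c^*+\epsilon$.

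This is the edge rule of [1, Definition 1]. Write $r=r_n$ and $\lambda=nr_n^d$. A radius is *admissible* if $r_n\to0$ and $\liminf\lambda/\log n>0$. A *standard radius* is $r_n=\gamma(\log n/n)^{1/d}$ with a constant $\gamma>0$.

### 2.2 Visibility and Clearance

**Definition 2 (Visible Problem).** A *crossing* is a triple $(t,p_0,p_1)\in T\times O_0\times O_1$ such that each half-open segment $(t,p_i]$ lies in $O_i$. Its cost is $\sum_i\big(|t-p_i|+\rho_i(p_i)\big)$. A problem is *visible* if, for every $\epsilon>0$, the crossings of cost below $c^*+\epsilon$ have positive product measure.

**Note:** Every fixed radius is AO on a visible problem. Sliding $p_0,p_1$ toward $t$ by a fixed factor preserves positive measure and does not raise the cost. The samples therefore eventually include a near-optimal crossing whose two segments are edges. What remains is planning between interior points.

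**Definition 3 ($\delta$-clear Problem).** A *profile* is a function $\delta(s)=s\psi(s)$, where $\psi:(0,\infty)\to(0,1]$ is continuous, nondecreasing, and satisfies $\psi(2s)\le C\psi(s)$. A segment $(t,p]\subset O_i$ is *$\delta$-clear* if
$$\inf_{x\in(t,p]}\ \frac{\operatorname{dist}(x,\partial O_i)}{\delta(|x-t|)}>0 .$$
A problem is *$\delta$-clear* if Definition 2 holds using only crossings whose two segments are $\delta$-clear.

## 3 Previous Results: Cones and Interior Connections

Theorem 8 of [1] assumes that near-optimal paths leave each boundary endpoint through a convex cone of free space and otherwise stay in the interior. It concludes that the AO radius for the interior is sufficient. For open cones contained in the orbits, straightening the path inside each cone shows that this is a $\delta$-clear problem with $\delta(s)=s$.

The interior will be handled by a standard contour argument from oriented percolation [14]. Proofs of positive results use only the first $\mathrm{Poisson}(n/2)$ samples of each orbit. This number is at most $n$ whp, and extra samples cannot hurt. In those proofs the samples thus form a Poisson process of intensity $\Theta(n)$.

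**Lemma 1 (Tracing a Segment).** *Fix $0<\epsilon<1$ and let $B(p,|p-p'|+r)\subset O_i$. With probability at least $1-Ce^{-c\lambda}$, some sample in $B(p,r/2)$ is joined to some sample in $B(p',r/2)$ by a path of length at most $(1+\epsilon)|p-p'|$.*

*Proof.* Let $\ell=|p-p'|$. If $\ell\le r/4$, any sample in $B(p,r/4)$ suffices. Otherwise put $N=\lceil4\ell/r\rceil$ and $a=\ell/(2N)\in[r/16,r/8]$. Let $u$ be the direction of $p'-p$, and let $u'$ be a perpendicular unit vector. To each site $(x,y)\in\{0,\dots,N\}^2$ assign the ball of radius $\epsilon a/4$ about
$$p+(x+y)a\,u+\tfrac12(x-y)\epsilon a\,u'.$$
These balls are disjoint, so they are empty independently, each with probability $\pi\le e^{-c\lambda}$. An up-right path of nonempty sites from $(0,0)$ to $(N,N)$ gives $2N$ valid edges of length at most $(1+\epsilon)a$.

Suppose that $(0,0)$ is nonempty and there is no such path. The boundary of the reachable sites then contains a self-avoiding dual path that crosses the square from the side $x<y$ to the side $x>y$, with reachable sites on its right. Let it have $k$ steps. It starts at one of at most $2k$ places, and at least half of its steps go east or south. Each of those steps has an empty site on its left, and a site is counted at most twice. The failure probability is thus at most $\pi+\sum_{k\ge1}2k3^k\pi^{k/4}$, which gives the claim. ∎

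Paths that trace consecutive segments can be joined by one more edge, of length at most $r$.

**Lemma 2 (Reaching the Query Point).** *Let the radius be admissible, let $X\subset O_i$ be compact, and let $Y_n\subset X$ be deterministic sets of size $\lambda^{O(1)}$. For fixed $\epsilon>0$, whp every sample within $r/2$ of a point $y\in Y_n$ is joined to $q_i$ by a path of length at most $\rho_i(y)+\epsilon$.*

*Proof.* Cover $X$ by finitely many small balls and fix a nearly shortest polygonal path from each center to $q_i$. Each $y\in X$ then has a path of length at most $\rho_i(y)+\epsilon/2$ with clearance bounded below. Cut it into boundedly many short segments. Apply Lemma 1, with a smaller $\epsilon$, and a union bound. ∎

## 4 New Arguments for Isolated Transitions

**Summary of Arguments:** A transition that sees a positive volume has $\Theta(\lambda)$ neighbors. The difficulty is that each of them may be trapped in a thin channel. Lemma 3 builds such channels. Theorem 1 shows that the channels become critical when they hold about one sample per edge length over $\log\lambda$ edge lengths. Corollaries 1 and 2 evaluate the result.

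Write points as $s(v,1)$ with $v\in\mathbb R^m$, and let
$$Q=\{s(v,1):0<s<2,\ |v|_\infty<1\},\qquad t=0,\qquad q_0=(0,1).$$
The *comb* $F(h,\omega,\tau)$ consists of the points of $Q$ with $s\le h$ for which some coordinate of $v$ is at distance at most $\tau$ from the grid $\omega(\mathbb Z+\frac12)$.

**Lemma 3 (Combs).** *Let $h_k\le1/2$, $\omega_k\le1$ and $\tau_k$ be positive, with $h_k\to0$ and $\sum_k\tau_k/\omega_k\le1/40$. Let $O_0=Q\setminus\bigcup_kF(h_k,\omega_k,\tau_k)$, let $(O_1,q_1)$ be a copy of $(O_0,q_0)$, and let $T=\{t\}$.*

*(a) The problem is visible. It is $\delta$-clear if $\tau_k\ge\psi(h_k)$ for all $k$.*

*(b) For each $k$ there are $O(\omega_k^{-m})$ sets, each of volume at most $h_k^d\omega_k^m$, such that any solution in $\mathcal G_n$ has at least $h_k/r-1$ samples in one of them.*

*Proof.* Only finitely many combs reach above any positive height, so $O_0$ is open. It is connected because each point can move radially outward into the region $s>1/2$.

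Call a real number *bad* if, for some $k$, it is within $2\tau_k$ of the $k$th grid. The bad intervals of that grid miss $[-x,x]$ when $x<\omega_k/4$. Otherwise at most $10x/\omega_k$ of them meet it. Hence the bad numbers fill a fraction at most $\sum_k20\tau_k/\omega_k\le1/2$ of every interval $[-x,x]$.

The vectors $v$ with no bad coordinate therefore have positive measure in every neighborhood of $0$, and their rays avoid all combs. Choosing $p_i$ near $q_i$ on these rays shows that $c^*=2$ and that the problem is visible.

Take such a $v$ with $|v|_\infty\le1/2$, a height $s\le3/2$, and a small constant $\kappa$. A point within $\kappa\delta(s)$ of $s(v,1)$ has the form $s'(v',1)\in Q$, with $s'\ge s/2$ and $|v'-v|\le C\kappa\psi(s)$. If it lies in the $k$th comb, then $s\le2h_k$, and so
$$\tau_k\le|v'-v|\le C\kappa\psi(h_k).$$
This is impossible when $\tau_k\ge\psi(h_k)$ and $\kappa$ is small, which proves (a).

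For (b), the $k$th grid cuts $Q\cap\{s<h_k\}$ into sets of the stated number and volume. The dividing walls are disjoint from $\overline{O_0}$ at heights $0<s<h_k$. A simple path from $t$ therefore stays in one set until it reaches height $h_k$, and each edge gains height at most $r$. ∎

**Theorem 1 (Radius Criterion at an Isolated Transition).** *Let $\delta$ be a profile and let $r_n$ be admissible. Then $r_n$ is AO on every $\delta$-clear problem with an isolated transition if and only if*
$$\liminf_{n\to\infty}\ n\,r_n\,\delta\big(r_n\log(nr_n^d)\big)^{d-1}>0.\tag{1}$$
*If (1) fails, there is such a problem on which the probability of finding any solution tends to zero along a subsequence.*

*Proof.* Put
$$K=\log\lambda,\qquad w=\lambda^{-1/m}/K .$$
The quantity in (1) equals $(\psi(Kr)/w)^m$.

**Necessity.** Pass to a subsequence on which $\xi=\sqrt{\psi(Kr)/w}\to0$. Then $\psi(Kr)\to0$, so $Kr\to0$. Thin the subsequence until $\sum\xi\le1/40$, $w\le1$ and $Kr\le1/2$. For each remaining $n$ use a comb with
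$$h=Kr,\qquad\omega=\xi w,\qquad\tau=\xi\omega=\psi(h).$$
Lemma 3 gives a $\delta$-clear problem.

Each set in Lemma 3(b) contains on average at most $Cnh^d\omega^m=CK\xi^m$ samples. A binomial variable of mean $z$ is at least $k$ with probability at most $(ez/k)^k$. There are at most $C\omega^{-m}=C\xi^{-m}e^KK^m$ sets. The probability of a solution is therefore at most
$$C\xi^{-m}e^KK^m\,(C\xi^m)^{K-1}\le(C'\xi^m)^{K-2}\longrightarrow0 .$$

**Sufficiency.** Fix $0<\epsilon\le1/2$ and place $t$ at the origin. By countable additivity there are numbers $b_0,b_1$ with $b_0+b_1<c^*+\epsilon$ such that both sets
$$A_i=\{p:(0,p]\text{ is }\delta\text{-clear in }O_i,\ \ |p|+\rho_i(p)<b_i\}$$
have positive volume. It suffices to fix $i$ and join $t$ to $q_i$ whp at cost $b_i+O(\epsilon)$.

*Step 1: directions.* Polar coordinates give $h,\kappa>0$ and a compact set $D$ of unit vectors, of positive spherical measure, such that $hD\subset A_i$ and
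$$B(su,\kappa\delta(s))\subset O_i\qquad(u\in D,\ 0<s\le h).\tag{2}$$
In particular, $sv\in O_i$ for each unit vector $v$ with $\operatorname{dist}(v,D)<\kappa\psi(s)$.

Let $S(u,\alpha)$ be the set of unit vectors within distance $\alpha$ of $u$. By the Lebesgue density theorem and Egorov's theorem, there is $D'\subset D$ of positive measure such that $D$ fills a fraction $1-o(1)$ of $S(u,\alpha)$ as $\alpha\to0$, uniformly in $u\in D'$. Applying this to $S(u,2\alpha)$ shows that
$$\operatorname{dist}(v,D)=o(\alpha)\quad\text{uniformly for }u\in D',\ v\in S(u,\alpha).\tag{3}$$
By (1) and the doubling bound on $\psi$, there is $\beta>0$ such that, for large $n$,
$$\psi(jr/8)\ge c\,w\,g(j/K)\quad(j\ge1),\qquad\text{where }g(x)=\min(1,x)^\beta.\tag{4}$$

*Step 2: chains of cells.* Let $\Lambda$ be a large constant, chosen below. Put
$$\sigma=r/4,\qquad J=\lfloor\min(\lambda^3,\,h/\sigma-1)\rfloor,\qquad\alpha_j=\min\{\Lambda w\,g(j/K),\ \epsilon/j\}.$$
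For $u\in D'$ and $1\le j\le J$, define the cell
$$R_j(u)=\{sv:\ j\sigma\le s\le(j+\tfrac12)\sigma,\ v\in S(u,\alpha_j)\}.$$
For $j=1$, require also that $v\in D$. Every sample in $R_1(u)$ is then adjacent to $t$.

Consider a segment from $R_j(u)$ to $R_{j+1}(u)$. Its points have norm between $jr/8$ and $h$, and direction in $S(u,2^\beta\Lambda w\,g(j/K))$. Since $w\to0$, (2)–(4) show that it lies in $O_i$ for large $n$, uniformly in $j$ and $u$.

The segment gains a radial distance $\Delta\in[\sigma/2,3\sigma/2]$. Its length is at most
$$\Delta+3\epsilon\sigma\le\min\{r,(1+6\epsilon)\Delta\}.$$
So if all cells of $u$ are occupied, a path of length at most $(1+6\epsilon)(J+1)\sigma$ joins $t$ to a sample in $B(J\sigma u,r/2)$.

*Step 3: some chain is occupied.* With $x=j/K$, the mean number of samples in $R_j(u)$ is at least
$$c\lambda(j\alpha_j)^m=c\min\{(\Lambda x g(x))^m,\ \epsilon^m\lambda\},$$
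where $c$ does not depend on $\Lambda$. The function $\varphi(z)=-\log(1-e^{-z})$ is decreasing. Hence the probability $P_u$ that all cells of $u$ are occupied satisfies
$$-\log P_u\le K\int_0^\infty\varphi\big(c(\Lambda xg(x))^m\big)\,dx+\lambda^3\varphi(c\epsilon^m\lambda).$$
The last term tends to zero. The integrand has a logarithmic singularity at $0$ and decays exponentially. By dominated convergence, $\Lambda$ can be fixed so that the integral is at most $1/2$. Then $P_u\ge\frac12\lambda^{-1/2}$ for large $n$.

A maximal $3\Lambda w$-separated subset of $D'$ has at least $c(\Lambda w)^{-m}=c\Lambda^{-m}K^m\lambda$ elements. Keep $\lceil\lambda\rceil$ of them. Their chains are disjoint and hence independent, so whp one is fully occupied.

*Step 4: continuing every chain.* If $J<\lfloor\lambda^3\rfloor$, then $J\sigma u$ is within $r$ of $hu$, and Lemma 2 applies directly to the points $J\sigma u$.

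Otherwise, (1) gives $\kappa\psi(s)\ge cw\ge2\lambda^{-2}$ for $s\ge J\sigma$. Cut $[J\sigma u,hu]$ at the distances $J\sigma(1+\lambda^{-2})^k$. This gives $O(\lambda^2\log n)=O(\lambda^3)$ pieces, all but the last of length at least $\lambda r/8$. By (2), each satisfies the hypothesis of Lemma 1. Whp all pieces are traced for all kept directions, and the joining edges add only $O(1/\lambda+r)$. Now apply Lemma 2 to the points $hu$.

In both cases the total length is at most $(1+6\epsilon)h+\rho_i(hu)+\epsilon+o(1)\le b_i+O(\epsilon)$. ∎

**Corollary 1 (Reach of the Standard Radius).** *Consider problems with an isolated transition.*

*(a) A standard radius is AO on every $\delta$-clear problem if and only if*
$$\liminf_{s\to0}\ \frac{\delta(s)}{s}\,\Big(\log\frac1s\Big)^{1/(d-1)}\log\log\frac1s>0 .$$

*(b) Let $\delta(s)=\min(s,s^\alpha)$ with $\alpha>1$, and put $d_\alpha=1+\alpha(d-1)$. An admissible radius is AO on every $\delta$-clear problem if and only if*
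$$r_n=\Omega\big(n^{-1/d_\alpha}(\log n)^{-1+1/d_\alpha}\big).$$

*Proof.* For (a), put $s_n=Kr$. Then $s_n\to0$, $s_{n+1}/s_n\to1$ and $\lambda=\Theta(\log(1/s_n))$. Substitute into (1) and use the monotonicity of $\psi$.

For (b), necessity follows from $\delta(s)\le s^\alpha$ and $K\le\log n$. Conversely, the stated bound gives $K=\Theta(\log n)$ because $d_\alpha>d$, and (1) follows. ∎

**Implication:** The cone of [1] can be replaced by a positive-measure family of cusps, whose openings shrink at most at the rate in (a). The threshold does not depend on $\gamma$, so the doubled radius of [2] covers no additional profile.

**Corollary 2 (No Universal Radius).** *For every sequence $r_n\to0$ there is a visible problem with an isolated transition on which whp $\mathcal G_n$ has no solution.*

*Proof.* Apply Lemma 3 with one comb for each large $n$, taking $h=3r_n$, $\omega=n^{-3}$ and $\tau=2^{-n}\omega/40$. A solution needs two samples in one set, which has probability $O(n^2\omega^m)\to0$. ∎

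## 5 Model for Sampled Transitions

Combs exploit the fact that all approaches pass through one point. With a flat transition set, the approaches have positive measure among *all* lines, and the planner may use any of its $n$ transitions. This section shows that the standard radius can still fail.

### 5.1 A Wall That Only Long Edges Can Cross

Use planar coordinates $(x,s)$, with height $s$. In this subsection a *line* is $x=t+as$ with *slope* $a\in[-1,1]$, and sets of lines are measured by $dt\,da$.

**Lemma 4 (Zigzag with Windows).** *Let $0<\theta\le1/2$, let $L\ge1$ be an integer, and put $\eta=2e^{-\theta L}$. There is a polygonal path $\Gamma$ from $(0,0)$ to $(1,0)$ in $[-\frac14,\frac54]\times[-\frac14,\frac14]$, with at most $64^L$ edges. Some edges are horizontal windows $W$, labeled by intervals $I_W\subset[-1,1]$, and the following hold.*

*(a) Each $|I_W|\le\eta$, and $\sum_W|W||I_W|\le2$.*

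*(b) Outside an exceptional set of measure at most $24\theta^2L+\eta^2$, every edge that a line meets is a window whose label contains the line's slope.*

*Proof.* Identify a vector $(\Delta x,\Delta s)$ with the affine function $v(a)=\Delta x-a\Delta s$. Each segment will carry a label $I$ on which its function $v$ is positive. Its *mass* $\int_Iv$ is the measure of the lines that meet it with slope in $I$. Write $H=\max_Iv$.

*Construction.* Start with one active segment, with $v\equiv1$ and $I=[-1,1]$. In each of $2L$ rounds, split every active function as $v=v'+v''$:

- In the first $L$ rounds, $v'$ vanishes at the left end of $I$ and $v''$ at the right end.
- In the last $L$ rounds, $v''$ is the constant $\min_Iv$, so $v'$ vanishes at an end of $I$.

Replace the segment by eight consecutive segments with vectors alternately $v'/4$ and $v''/4$. A child with a constant function becomes a window, keeps the label $I$, and is never changed again. Every other child stays active. Its label is $I$ with a fraction $\theta$ removed at the end where its function vanishes.

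After $k\ge1$ rounds, every active segment has $|I|=2(1-\theta)^k$ and $\min_Iv=\theta H$. The value $H$ drops by a factor of at least 4 from parent to child. The total mass starts at 2 and never increases, which gives (a).

Each of the last $L$ rounds multiplies the active mass by $(1-\theta)^2$. The edges that are still active at the end thus have total mass at most $\eta^2$.

*Displacement.* Choose either of the summands $v',v''$. Each point of the eight children differs from some point of the parent by that summand times a number in $[-\frac14,\frac14]$. After $k\ge0$ rounds, a summand that vanishes at an end of $I$ has both coordinates at most $H/|I|\le2^{-k-1}$ in absolute value. Summing over $k$ gives the stated rectangle.

*Removed slopes.* Let $e$ be an active child, let $I'$ be the label of its parent, and let $Z_e=I'\setminus I_e$. Let $f$ be an active descendant of $e$ after $k\ge0$ further rounds, with $f=e$ when $k=0$.

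When $f$ is split, one summand is at most $\theta H_f$ on $I_f$, and is either constant or zero at an end of $I_f$. On all of $I'$, its absolute value is therefore at most
$$\theta H_f\,|I'|/|I_f|\le\theta H_e\,4^{-k}2^{k+1}.$$
Use this summand in the displacement bound. For any $a\in I'$, all later rounds together change the intercept $x-as$ by at most $\sum_{k\ge0}\theta H_e2^{-k-1}=\theta H_e$.

For $a\in Z_e$, the intercepts of $e$ itself fill an interval of length $v_e(a)\le\theta H_e$. So the lines with slope in $Z_e$ that meet the part of $\Gamma$ descending from $e$ have measure at most
$$3\theta H_e\cdot\theta|I'|=6\theta^2\int_{I'}v_e .$$
These bounds sum to at most $12\theta^2$ in each round, and to at most $24\theta^2L$ overall.

A line that meets a final edge with slope outside its label has been counted, at that edge or at an ancestor. The lines that meet a non-window edge with slope inside its label have measure at most $\eta^2$. This proves (b). ∎

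The windows are now fitted with slats. For $0<\ell\le1/4$, erect on each window $W$ parallel segments of height $\ell$, with a common slope in $I_W$. Place them at both ends of $W$, and in between at horizontal spacing at most $\ell\sqrt\eta$. At most $2+|W|/(\ell\sqrt\eta)$ of these *$\ell$-slats* are needed. An *$\ell$-channel* is the closed parallelogram between consecutive slats of one window.

**Lemma 5 (Slats).** *(a) The non-exceptional lines that meet an $\ell$-slat have measure at most $16\cdot64^L\ell+2\sqrt\eta$.*

*(b) Repeat the construction horizontally with period 1. Let a curve go from below height $-1/4$ to above height $1/2$, avoiding all non-window edges and $\ell$-slats. Then it has a subarc inside one $\ell$-channel whose ends differ in height by $\ell/2$.*

*Proof.* (a) The lines with slope in $I_W$ that meet a given slat of $W$ have measure at most $\ell|I_W|^2$. By Lemma 4(a), the sum over all slats is at most $8\cdot64^L\ell+2\sqrt\eta$. A non-exceptional line with slope outside $I_W$ misses $W$. To meet a slat of $W$, it must cross the height of $W$ within $2\ell$ of $W$. Such lines have measure at most $8\ell$ per window.

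(b) Reroute the periodic path at each window: go up its first slat by $\ell/2$, across horizontally, and down its last slat. The new path still separates the regions below and above the strip, even if it intersects itself. The curve must meet it at mid-height inside a channel. It can leave that channel only through the top or the bottom. ∎

**Theorem 2 (Polylogarithmic Inflation Is Insufficient).** *For every $d\ge2$ there is a visible problem with a flat transition set and a straight optimal path that has the following property. If $r_n$ is admissible and*
$$\log(nr_n^d)=o\!\left(\frac{\sqrt{\log n}}{\log\log n}\right),\tag{5}$$
*then almost surely, for all large $n$, no transition is connected to $q_0$ in $\mathcal G_n$.*

*Proof.* **The walls.** First let $d=2$. For $j\ge j_0$, apply Lemma 4 with
$$L=2^j,\qquad\theta=\frac1{j\sqrt L},\qquad\eta_j=2e^{-\sqrt L/j}.$$
Take the non-window edges, together with the $\ell$-slats for every $\ell=e^{-k}$ with integer $5L\le k\le12L$. By Lemmas 4 and 5, the lines that meet this set have measure at most
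$$\epsilon_j=\frac{24}{j^2}+\eta_j^2+8L\big(16\cdot64^Le^{-5L}+2\sqrt{\eta_j}\big).$$
Since $64<e^5$, the sum $\sum_j\epsilon_j$ is finite.

Repeat the set with period 1, scale it by $h_j=10^{-j}$, and raise it by $h_j$. Call the result wall $j$. Lines with intercept in $[0,1]$ meet only $O(1/h_j)$ periods, and each period blocks measure at most $h_j\epsilon_j$.

Thicken the wall by a small closed square, keeping it within $h_j/2<s<2h_j$. By continuity of measure, the square can be chosen so that the blocked lines with intercept in $[0,1]$ still have measure $O(\epsilon_j)$. For large $j_0$, a positive-measure set $E$ of lines with $t\in(\frac14,\frac34)$ and $|a|<\frac18$ therefore misses all thickened walls.

**The problem.** Remove the thickened walls from $(0,1)\times(0,2)$, and let $O_0$ be the component containing the part above all walls. It contains the lines of $E$ at heights $0<s<2$. Hence it contains the free strips between consecutive walls, and $T=[0,1]\times\{0\}$ lies in $\partial O_0$. The closure of $O_0$ avoids the unthickened walls.

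Let $O_1=(0,1)\times(-2,0)$. Choose a line of $E$ that is a density point of $E$, and put $q_0,q_1$ on it at heights $1$ and $-1$. The segment between them is optimal, and the nearby lines of $E$ make the problem visible.

For $d>2$, take products of the orbits with $(0,1)^{d-2}$, and of $T$ and the channels with $[0,1]^{d-2}$. Give both query points the extra coordinates $1/2$.

**Failure.** By admissibility and (5), $\log(1/r)\sim(\log n)/d$. For large $n$, choose $j$ with $6L\le\log(1/r)<12L$. Then
$$\log(1/h_j)=O(\log\log n),\qquad\log(1/\eta_j)\ge c\,\frac{\sqrt{\log n}}{\log\log n}.\tag{6}$$
Choose an integer $k$ with
$$4r\log n\le h_je^{-k}<11r\log n .$$
Then $k\le\log(1/r)$ and $k=\log(1/r)-O(\log\log n)$, so $5L\le k\le12L$. The corresponding channels of wall $j$ have height at least $4r\log n$ and horizontal width at most $11r\sqrt{\eta_j}\log n$. The number of them that meet the orbit is $O(h_j^{-1}64^Le^k/\sqrt{\eta_j})\le n^C$.

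Apply Lemma 5(b) to the planar projection of a simple roadmap path in $\overline{O_0}$ from a transition to $q_0$. The path covers a height of at least $2r\log n$ inside one channel. That channel therefore contains a sequence of $N=\lceil\log n\rceil$ distinct samples, each within $r$ of the previous one.

A ball of radius $r$ meets a channel in volume at most $Cr^d\sqrt{\eta_j}\log n$. The expected number of such sequences is thus at most
$$n^{C+1}\big(C\lambda\sqrt{\eta_j}\,\log n\big)^{N-1}.$$
By (5) and (6), the term in parentheses tends to zero. The bound is then smaller than every power of $1/n$, and the Borel–Cantelli lemma completes the proof. ∎

**Implication:** One problem defeats $r_n=(\log n)^An^{-1/d}$ for every constant $A$. The proof does not depend on how many transitions are sampled, or on how they are chosen.

### 5.2 A Radius That Needs Only Visibility

In contrast to Corollary 2, a single vanishing radius works for all visible problems with flat transition sets.

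**Theorem 3 (Universal Radius for Flat Transitions).** *If $r_n\to0$ and $nr_n^{d+1}\to\infty$, then $r_n$ is AO on every visible problem with a flat transition set.*

*Proof.* Such a radius is admissible. Fix $\epsilon>0$. Choose a crossing $(t^*,p_0^*,p_1^*)$ of cost below $c^*+\epsilon$, with both $p_i^*$ off the hyperplane of $T$, such that each of its neighborhoods contains a positive measure of crossings. Almost every crossing of that cost qualifies.

Fix a small $\beta>0$. There is a set $T'\subset T\cap B(t^*,\beta)$ with $\nu(T')>0$ such that every $t\in T'$ sees a volume at least $c$ of each ball $B(p_i^*,\beta)$. Whp some sampled transition lies in $T'$. The first one is uniform on $T'$ and independent of the interior samples. It suffices to connect it to each $q_i$ separately.

*A random line.* Use coordinates $(x,s)\in\mathbb R^m\times\mathbb R$ with $T\subset\{s=0\}$ and $p_i^*=(t^*+a^*s^*,s^*)$, where $s^*>0$. Put $h=s^*-\beta$. Let $E_t$ be the set of slopes $a$ with $|a-a^*|\le C_0\beta$ such that $(t+as,s)\in O_i$ for $0<s\le h$. For a suitable $C_0$ independent of $\beta$, the volume of $E_t$ is bounded below on $T'$. If $t$ is uniform on $T'$ and $a$ is uniform on $E_t$, then $(t,a)$ has a bounded density.

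Let $\sigma=cr$ with $c$ small, and let $N=\lfloor h/(2\sigma)\rfloor$. For $1\le j\le N$, let $P_j$ be the point of the random line at an independent uniform height in the *layer* $[(2j-1)\sigma,2j\sigma]$. Consecutive points of $(t,0),P_1,\dots,P_N$ are within $r$ and see each other.

For heights $s,s'$ in consecutive layers, the map $(t,a)\mapsto(t+as,t+as')$ has Jacobian $(s'-s)^m\ge\sigma^m$. So $(P_j,P_{j+1})$ has a density $f_j\le\Phi:=C\sigma^{-d-1}$. The density $g_j$ of $P_j$ is supported on a set of volume $O(\sigma)$.

*A walk on the samples.* Let $\zeta=\Theta(n)$ be the sample intensity. From a point $p$ in layer $j$, mark each sample $p'$ of the next layer independently with probability $f_j(p,p')/\Phi$. Move to a uniformly chosen marked sample, and stop if there is none.

The next layer is independent of the past. The walk therefore stops with probability $e^{-\zeta g_j(p)/\Phi}$, and otherwise its next position has density $f_j(p,\cdot)/g_j(p)$. Make the first step in the same way, using the conditional density of $P_1$ given $t$. That density is at most $C\sigma^{-d}$, so the first step fails with probability at most $e^{-c\lambda}$.

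By induction, the position in layer $j$ has a sub-probability density at most $g_j$. Since $ze^{-z}\le1$, the probability of stopping there is at most
$$\int g_j(p)\,e^{-\zeta g_j(p)/\Phi}\,dp\le\frac{C\sigma\Phi}{\zeta}=O(1/\lambda).$$
The total failure probability is $O(N/\lambda)=O\big(1/(nr^{d+1})\big)\to0$.

Almost surely each step is a valid edge with slope within $C_0\beta$ of $a^*$. The walk thus has length at most $|t^*-p_i^*|+O(\beta)$ and ends within $O(\beta)+o(1)$ of $p_i^*$. Apply Lemma 2 to an $r/4$-net of a closed ball about $p_i^*$, which has $O(r^{-d})=O(\lambda^d)$ points. For small $\beta$, the total cost over both orbits is $c^*+O(\epsilon)$. ∎

## 6 Discussion

For isolated transitions, Theorem 1 locates the limit of the claim that changing modes costs nothing in connection radius. The cone condition can be relaxed by the logarithmic factor in Corollary 1 and no further, within the scale of clearance profiles. For sampled transitions, Theorem 2 shows that even a positive measure of free straight lines does not ensure that a roadmap of polylogarithmic degree can follow them.

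The counterexamples have infinitely many obstacle pieces. For an isolated transition, no semi-algebraic counterexample exists. In that case the region seen from $t$ is semi-algebraic, so almost every point of it is interior and supplies a cone. Finite versions still affect finite-sample behavior. Keeping finitely many walls in Theorem 2 gives polygonal problems on which a standard radius fails with probability close to 1 over an arbitrarily long range of $n$. A roadmap with no radius limit solves them with probability $0.99$ using a number of samples independent of the number of walls.

The lower bounds concern the edge rule of Definition 1. They do not apply to planners that keep long edges from early iterations, or that use a fixed radius at transitions. They give a reason to prefer such designs when the contact geometry is unknown.

For flat transition sets, the smallest universal degree $nr_n^d$ is not determined here. It lies beyond the range (5), and any degree of larger order than $n^{1/(d+1)}$ suffices. Curved orbits and transition sets of intermediate dimension also remain to be studied.
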